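# A projection approach to optimal source placement in measure spaces

Claude

*Autonomous unpublished manuscript*

Clason and Kunisch characterized the optimal measures of a linear elliptic source placement problem by an optimality system, and showed that this system is the limit of uniquely solvable semi-smooth equations. A simpler proof is given under their assumptions, which enter only through the boundedness of the adjoint solution operator from $L^2$ to $W^{1,q'}$, $q'>n$. Each semi-smooth equation describes the point of least weighted norm in one fixed convex set. The projection theorem then yields existence, uniqueness and strong convergence of the entire family of adjoint states, while the controls converge weakly-$\star$ along subsequences. No Fenchel duality, subdifferential calculus or compact embedding is needed. The same argument covers non-negative controls.

## 1 INTRODUCTION

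We revisit the source placement problem

$$
(\mathcal P)\qquad
\begin{cases}
\displaystyle\min_{u\in\mathcal M_\Gamma(\overline\omega_c)}\ \frac12\|y-z\|_{L^2(\omega_o)}^2+\alpha\|u\|_{\mathcal M_\Gamma(\overline\omega_c)}\\[2mm]
\text{subject to } Ay=\chi_{\omega_c}u,\quad y|_{\Gamma}=0,
\end{cases}
$$

of Clason and Kunisch [6]. Here $\Omega\subset\mathbb R^n$ is a bounded domain with boundary $\Gamma$, the control and observation domains $\omega_c,\omega_o\subset\Omega$ are open, $A$ is a linear elliptic operator of second order, $z\in L^2(\omega_o)$, and $\alpha>0$. The control space is the dual of the space $C_\Gamma(\overline\omega_c)$ of continuous functions on $\overline\omega_c$ that vanish on $\overline\omega_c\cap\Gamma$.

The use of sparsity for placing devices goes back to [12], and its formulation with measures to [5]. The analysis in [6] consists of three theorems. Minimizers satisfy an optimality system (Theorem 2.3 there), a Moreau–Yosida regularization of this system has a unique solution (Theorem 3.1), and the regularized solutions converge along a subsequence to a solution of the original system (Theorem 3.2). The proofs use Fenchel duality, an auxiliary nonsmooth minimization problem, the computation of a convex conjugate, a separate uniqueness argument and a compact embedding. Optimality conditions can also be derived from the subdifferential of the norm [3], and the regularization is analyzed further in [11].

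Our aim is to simplify the approximation result, that is, Theorems 3.1 and 3.2 of [6]. In the setting of that paper, recalled in section 2, we show that the regularized system is the variational inequality for the point of least norm in a closed convex set $K$. The set is independent of the regularization parameter $c$, and the norm increases with $c$. Existence and uniqueness are therefore an instance of the projection theorem, and the Pythagorean inequality shows that the regularized states form a Cauchy family. One application of weak-$\star$ compactness then produces the optimal measure, so no separate existence proof for $(\mathcal P)$ is required.

The ingredients have precedents. The predual of the unregularized problem is known to be a projection, see [1] and [7, §2.3], where the measure is recovered by Fenchel duality. That the regularization penalizes the predual constraint is remarked in [6]. The slack variable in the definition of $K$ is the virtual control of [4], whose equivalence with Moreau–Yosida regularization is used in [10]. Monotonicity of the optimal value in $c$ is familiar from path-following methods [8], and deducing a Cauchy property from converging minimal values is a classical Hilbert space device. Our contribution is to combine these ideas into a proof that replaces the machinery listed above. We also prove the optimality system, but by the classical first variation argument, for which we claim no novelty.

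Section 2 fixes the setting and treats the optimality system. Section 3 contains the projection argument. Section 4 adds a short proof of the bound required for the semi-smooth Newton method.

We abbreviate $C=C_\Gamma(\overline\omega_c)$ and $\mathcal M=C^*$, with duality pairing $\langle\cdot,\cdot\rangle$. Inner products and norms in $L^2(\omega_o)$ and $L^2(\omega_c)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. A function $u\in L^2(\omega_c)$ is regarded as an element of $\mathcal M$ through $\langle u,p\rangle=(u,p)$, so that $\|u\|_{\mathcal M}\leqslant\|u\|_{L^1}$. The space $W^{1,q'}(\omega_c)$ consists of the restrictions of functions in $W^{1,q'}_0(\Omega)$ and carries the quotient norm.

## 2 PROBLEM FORMULATION AND OPTIMALITY SYSTEM

Let $1<q<\frac n{n-1}$ and $q'=\frac q{q-1}>n$. We assume throughout the two properties by which $(\mathcal P)$ is given a meaning in [6]:

- The adjoint $A^*:W_0^{1,q'}(\Omega)\to W^{-1,q'}(\Omega)$ is an isomorphism. In [6], this is obtained from regularity of $\Gamma$ and of the coefficients, when $0$ is not an eigenvalue of $A$.
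- Restriction to $\omega_o$ is bounded from $W_0^{1,q}(\Omega)$ to $L^2(\omega_o)$. This holds for $n\leqslant3$ if $q$ is close enough to $\frac n{n-1}$.

For $\varphi\in L^2(\omega_o)$, let $\psi\in W_0^{1,q'}(\Omega)$ solve $A^*\psi=\chi_{\omega_o}\varphi$, and set $T\varphi=\psi|_{\overline\omega_c}$. Since $q'>n$, this defines a bounded linear operator

$$
T:L^2(\omega_o)\to W^{1,q'}(\omega_c)\hookrightarrow C,
$$

which is denoted by ${}^*S_\omega$ in [6]. For $u\in\mathcal M$, let $y\in W^{1,q}_0(\Omega)$ be the corresponding state and set $Su=y|_{\omega_o}$. Testing the state equation with $\psi$ gives

$$
(Su,\varphi)=\langle u,T\varphi\rangle\qquad\text{for all }u\in\mathcal M,\ \varphi\in L^2(\omega_o).\tag{2.1}
$$

Only (2.1) and the boundedness of $T$ are used from now on. Problem $(\mathcal P)$ amounts to minimizing

$$
J(u)=\tfrac12\|Su-z\|^2+\alpha\|u\|_{\mathcal M}.
$$

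**Theorem 2.1.** *A measure $u^*\in\mathcal M$ minimizes $J$ if and only if there is a $p^*\in C$ such that*

$$
(\mathrm{OS})\qquad
\begin{cases}
p^*=T(Su^*-z),\qquad \|p^*\|_C\leqslant\alpha,\\
\langle u^*,p^*-p\rangle\leqslant0\quad\text{for all }p\in C\text{ with }\|p\|_C\leqslant\alpha.
\end{cases}
$$

*Proof.* Set $p^*=T(Su^*-z)$ and $g(u)=\alpha\|u\|_{\mathcal M}+\langle u,p^*\rangle$. By the definition of the dual norm, the second line of (OS) means $g(u^*)\leqslant0$. The bound $\|p^*\|_C\leqslant\alpha$ means $g\geqslant0$ on $\mathcal M$; for the nontrivial direction, evaluate $g$ at $\pm\delta_x$. Expanding the square and using (2.1), we find

$$
J(u)-J(u^*)=g(u)-g(u^*)+\tfrac12\|S(u-u^*)\|^2 .
$$

Hence (OS) implies minimality. Conversely, let $u^*$ be a minimizer, and insert $u=u^*+tv$ and $u=(1-t)u^*$ with $v\in\mathcal M$ and $0<t<1$. Since $g$ is sublinear, we obtain $0\leqslant t\,g(v)+O(t^2)$ and $0\leqslant-t\,g(u^*)+O(t^2)$. Thus $g(v)\geqslant0\geqslant g(u^*)$. $\square$

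**Remark 2.2** (Non-negative controls). If $J$ is minimized over $u\geqslant0$, the theorem holds for the system $(\mathrm{OS}_+)$ in which the bounds on $p^*$ and $p$ are replaced by $p^*\geqslant-\alpha$ and $p\geqslant-\alpha$. Indeed, the infimum of $\langle u,p\rangle$ over $p\geqslant-\alpha$ equals $-\alpha\|u\|_{\mathcal M}$ if $u\geqslant0$ and $-\infty$ otherwise. The variational inequality therefore means $u^*\geqslant0$ and $g(u^*)\leqslant0$, while $p^*\geqslant-\alpha$ means that $g\geqslant0$ on non-negative measures. Both variations in the proof are admissible when $v\geqslant0$.

## 3 REGULARIZATION

For $c>0$, the regularized system of [6] asks for $(u_c,p_c)\in L^2(\omega_c)\times W^{1,q'}(\omega_c)$ with

$$
(\mathrm{OS}_c)\qquad
\begin{cases}
p_c=T(Su_c-z),\\
-u_c=c\max(0,p_c-\alpha)+c\min(0,p_c+\alpha).
\end{cases}
$$

Let $B=\{w\in L^2(\omega_c):|w|\leqslant\alpha\text{ a.e.}\}$. The $L^2$ projection $P_B$ onto $B$ is pointwise truncation, so the second equation reads $p_c+u_c/c=P_Bp_c$. This suggests considering the set

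$$
K=\{(y,v)\in L^2(\omega_o)\times L^2(\omega_c):\ T(y-z)+v\in B\},
$$

which is closed, convex and contains $(z,0)$, together with the Hilbert norms

$$
|(y,v)|_c^2=\|y\|^2+c\|v\|^2 .
$$

We recall the projection theorem [2, Th. 5.2]. A nonempty closed convex subset of a Hilbert space has exactly one point $\bar x$ nearest to a given point $a$. It is characterized, among the points of the set, by $(\bar x-a,x-\bar x)\geqslant0$ for all $x$ in the set. For $a=0$, expanding the square gives

$$
|x|^2\geqslant|\bar x|^2+|x-\bar x|^2\qquad\text{for all }x\text{ in the set}.\tag{3.1}
$$

**Theorem 3.1.** *For every $c>0$, the system $(\mathrm{OS}_c)$ has exactly one solution $(u_c,p_c)$, and $(Su_c,u_c/c)$ is the point of $K$ with least norm $|\cdot|_c$.*

*Proof.* The points of $K$ are the pairs $(y,v)$ with $v=w-T(y-z)$, where $y\in L^2(\omega_o)$ and $w\in B$ vary independently. Fix $(\bar y,\bar v)\in K$ and set

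$$
\bar u=c\bar v,\qquad \bar p=T(\bar y-z),\qquad \bar w=\bar p+\bar v\in B .
$$

Since $v-\bar v=w-\bar w-T(y-\bar y)$, we obtain from (2.1) that

$$
(\bar y,y-\bar y)+c\,(\bar v,v-\bar v)=(\bar y-S\bar u,\,y-\bar y)+c\,(\bar w-\bar p,\,w-\bar w).
$$

The left side is non-negative on all of $K$ if and only if $(\bar y,\bar v)$ has least norm. The right side is non-negative for all $y$ and all $w\in B$ if and only if $\bar y=S\bar u$ and $\bar w=P_B\bar p$.

The point of least norm thus yields a solution $(\bar u,\bar p)$ of $(\mathrm{OS}_c)$. Conversely, for any solution $(u,p)$, the pair $(Su,u/c)$ lies in $K$ and satisfies these two equations. It is therefore the point of least norm, which determines $u$ and $p$. $\square$

Because $K$ does not depend on $c$, solutions for different parameters can be compared directly.

**Theorem 3.2.** *There is a $p^*$ such that*

$$
p_c\to p^*\quad\text{in }W^{1,q'}(\omega_c)\text{ and in }C\qquad\text{as }c\to\infty .
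$$

*Every sequence $c_k\to\infty$ has a subsequence along which $u_c$ converges weakly-$\star$ in $\mathcal M$. For each such limit $u^*$, the pair $(u^*,p^*)$ solves $(\mathrm{OS})$. In particular, $(\mathcal P)$ has a minimizer.*

*Proof.* Write $y_c=Su_c$, $v_c=u_c/c$ and $m_c=|(y_c,v_c)|_c^2$. Since $(z,0)\in K$, we have $m_c\leqslant\|z\|^2$. For $d\geqslant c$, inequality (3.1) gives

$$
m_d\geqslant|(y_d,v_d)|_c^2\geqslant m_c+\|y_d-y_c\|^2 .
$$

Hence $m_c$ increases to a finite limit, and $y_c$ is Cauchy as $c\to\infty$. If $y^*$ is its limit, then $p_c\to p^*:=T(y^*-z)$ in $W^{1,q'}(\omega_c)$ and in $C$.

From $c\|v_c\|^2\leqslant\|z\|^2$ we see that $p^*$ is also the $L^2$ limit of $p_c+v_c\in B$. Thus $p^*\in B$. As $p^*$ is continuous and $\omega_c$ is open, this means $\|p^*\|_C\leqslant\alpha$.

Wherever $u_c\neq0$, the second equation of $(\mathrm{OS}_c)$ shows that $p_c$ has the opposite sign and $|p_c|>\alpha$. Consequently,

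$$
(u_c,p_c)\leqslant-\alpha\|u_c\|_{L^1}\leqslant(u_c,p)\qquad\text{for all }p\in B.\tag{3.2}
$$

The first inequality and (2.1) give

$$
\alpha\|u_c\|_{\mathcal M}\leqslant-(u_c,p_c)=(y_c,z-y_c)\leqslant\tfrac14\|z\|^2 .
$$

Bounded sequences in the dual of a separable Banach space have weakly-$\star$ convergent subsequences [2, Cor. 3.30], so the asserted subsequences exist. Let $u_c\rightharpoonup^\star u^*$ along one of them. Passing to the limit in $(y_c,\varphi)=\langle u_c,T\varphi\rangle$ yields $y^*=Su^*$, and hence $p^*=T(Su^*-z)$. Since $p_c\to p^*$ uniformly, (3.2) yields $\langle u^*,p^*\rangle\leqslant\langle u^*,p\rangle$ for all $p\in C$ with $\|p\|_C\leqslant\alpha$. This is (OS), and $u^*$ is a minimizer by Theorem 2.1. $\square$

**Remark 3.3** (Non-negative controls). Take $B=\{w\in L^2(\omega_c):w\geqslant-\alpha\text{ a.e.}\}$ instead. Then $p_c+u_c/c=P_Bp_c$ becomes

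$$
-u_c=c\min(0,p_c+\alpha),
$$

which is the regularization used in [6] for this case. Now $u_c\geqslant0$, and $p_c<-\alpha$ wherever $u_c>0$, so (3.2) still holds. Both proofs carry over with the bound $p\geqslant-\alpha$ in place of $\|p\|_C\leqslant\alpha$, and the limit solves $(\mathrm{OS}_+)$.

## 4 SEMI-SMOOTH NEWTON METHOD

Eliminating $p_c$ turns $(\mathrm{OS}_c)$ into the equation $F(u)=0$ in $L^2(\omega_c)$, where

$$
F(u)=u+c\,(I-P_B)\,T(Su-z).
$$

For $r>2$, the mapping $v\mapsto\max(0,v)$ is Newton differentiable from $L^r(\omega_c)$ to $L^2(\omega_c)$, with derivative $\chi_{\{v>0\}}$ [9, Ex. 8.14]. Since $TS$ is bounded from $L^2(\omega_c)$ to $C$, the mapping $F$ has the Newton derivative $I+c\chi_{\mathcal A}TS$. Here $\mathcal A$ is the set on which $T(Su-z)$ violates the bound defining $B$.

**Proposition 4.1.** *For $c>0$ and any measurable $\mathcal A\subset\omega_c$, the operator $I+c\chi_{\mathcal A}TS$ is invertible on $L^2(\omega_c)$. Its inverse has norm at most $1+c\|S\|^2$, where $\|S\|$ is the norm of $S:L^2(\omega_c)\to L^2(\omega_o)$.*

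*Proof.* By (2.1), the operator $E=I+cS\chi_{\mathcal A}T$ on $L^2(\omega_o)$ is self-adjoint and satisfies $(Ey,y)=\|y\|^2+c\|\chi_{\mathcal A}Ty\|^2$. Hence $E$ is invertible with $\|E^{-1}\|\leqslant1$. Multiplying out on either side verifies the Woodbury identity

$$
(I+c\chi_{\mathcal A}TS)^{-1}=I-c\chi_{\mathcal A}TE^{-1}S .
$$

The bound follows because $S$ and $T$ have the same norm between the $L^2$ spaces. $\square$

Newton's method converges locally superlinearly to a zero of a Newton differentiable mapping whose derivatives have uniformly bounded inverses [9, Th. 8.16]. For each fixed $c$, it therefore converges locally superlinearly to $u_c$, with either choice of $B$, as found in [6].

## 5 CONCLUSION

The regularized optimality systems for $(\mathcal P)$ were identified as least norm problems on a single convex set. Their unique solvability and their convergence then followed from the projection theorem and weak-$\star$ compactness, for signed as well as non-negative controls. The argument relies on the linearity of the state equation and on the quadratic tracking term. It does not by itself give a rate of convergence in $c$.

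## REFERENCES

[1] K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 190–218.

[2] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[3] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[4] S. Cherednichenko, K. Krumbiegel, and A. Rösch, *Error estimates for the Lavrentiev regularization of elliptic optimal control problems*, Inverse Problems, 24 (2008).

[5] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[6] C. Clason and K. Kunisch, *A measure space approach to optimal source placement*, Comput. Optim. Appl., 53 (2012), pp. 155–171. Theorem numbers refer to SFB-Report 2011–015, Graz, June 2011.

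[7] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[8] M. Hintermüller and K. Kunisch, *Path-following methods for a class of constrained minimization problems in function space*, SIAM J. Optim., 17 (2006), pp. 159–187.

[9] K. Ito and K. Kunisch, *Lagrange Multiplier Approach to Variational Problems and Applications*, SIAM, Philadelphia, PA, 2008.

[10] K. Krumbiegel, I. Neitzel, and A. Rösch, *Sufficient optimality conditions for the Moreau–Yosida-type regularization concept applied to semilinear elliptic optimal control problems with pointwise state constraints*, Ann. Acad. Rom. Sci. Ser. Math. Appl., 2 (2010), pp. 222–246.

[11] K. Pieper, *Finite element discretization and efficient numerical solution of elliptic and parabolic sparse control problems*, PhD thesis, Technische Universität München, 2015.

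[12] G. Stadler, *Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices*, Comput. Optim. Appl., 44 (2009), pp. 159–181.
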